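# A Short Proof of the Learn-Then-Bid Guarantee in First Price Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who buys display inventory in first-price auctions must learn how much to bid in order to win a given share of the supply. Morishita, Abe, Ogawa and Kaneko showed that the winning rate of the Learn-Then-Bid agent approaches its target with exponentially small failure probability. We give a short, self-contained proof. When bidding rules are indexed by their mean bid, the whole algorithm is a single empirical quantile, and each tail of its error is controlled by one binomial count. The proof keeps the original constants, narrows the error interval, and does not use the Dvoretzky–Kiefer–Wolfowitz inequality. We also give brief analyses of their two agents for win/loss feedback.

## Introduction

Display advertisements are commonly sold one impression at a time, in auctions among automatic agents. In a first-price auction, the highest bidder wins and pays its bid. We consider an agent that faces $n$ such auctions and wants $d=fn$ impressions, where $0<f<1$, at a target price $t>0$ each. Quantity takes priority when the two goals conflict. The highest competing bids $E_1,\dots,E_n$ are i.i.d. with an unknown continuous distribution function $\mathcal P$ supported on $[a,b]$, where $0\le a<b$. A bid of $x$ therefore wins with probability $\mathcal P(x)$, and $\mathcal P(0)=0$.

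The Learn-Then-Bid (LTB) algorithm was introduced for second-price auctions by Ghosh et al. (2009) and adapted to first-price auctions by Morishita et al. (2020). The main result of the latter paper, their Theorems 2 and 3, concerns the winning rate $W$ of LTB after $m$ observations. Put $\gamma=fn/(n-m)$ and let $0<\epsilon<\gamma/2$. Then

$$\gamma-\epsilon\le W\le\frac{\gamma-\epsilon}{\gamma-2\epsilon}\,\gamma \tag{1}$$

holds whenever the empirical distribution function is uniformly within $\epsilon$ of $\mathcal P$, and it holds with probability at least $1-2e^{-2m\epsilon^2}$.

Their proof, the only one we know of, estimates the two branches of the algorithm separately. It uses a quantile lemma whose proof is referred to Ghosh et al. (2009), a monotonicity lemma for two rational functions, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with its sharp constant (Dvoretzky, Kiefer, and Wolfowitz 1956; Massart 1990). The last ingredient is a substantial theorem. Reeve (2024) gave a shorter proof of it, but that route still controls the empirical distribution at all prices at once.

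We need none of these three ingredients. We observe that both branches select the first member of one ordered family of bidding rules whose empirical winning rate reaches $\gamma$. The classical argument for a sample quantile (Serfling 1980, Theorem 2.3.2), which uses one fixed point for each tail, then applies to the entire algorithm. Our contribution is this reduction. It also improves (1) to $|W-\gamma|\le\epsilon$ for every $\epsilon>0$.

The next section contains the complete proof. The section after it is a supplement on the two algorithms of Morishita et al. (2020) for partial information.

## Fully Observable Situation

Here the agent sees $E_i$ after auction $i$. We assume $m<n$ and $\gamma\le1$, so that the algorithm is defined.

**Algorithm 1** Learn-Then-Bid$(f,t,n,m)$

1. Bid $0$ in the first $m$ auctions and set $\widehat{\mathcal P}(x)=m^{-1}\sum_{i=1}^m\mathbf 1[E_i\le x]$.
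2. Set $Z=\min\{z:\widehat{\mathcal P}(z)\ge\gamma\}$.
3. If $Z\le t$, then in each later auction bid $t$ with probability $A=\gamma/\widehat{\mathcal P}(t)$, and $0$ otherwise.
4. If $Z>t$, then bid $Z$ in each later auction.

Writing $B_j$ for the bid in auction $j>m$, the winning rate is
$$W=\mathrm E[\mathcal P(B_j)\mid E_1,\dots,E_m].$$

Our only statistical tool is the binomial tail bound (Hoeffding 1963). We include its standard proof.

**Theorem 1** (Hoeffding's inequality). *If $X$ is binomial with parameters $m,p$ and $\epsilon>0$, then each of the events $X/m-p\ge\epsilon$ and $X/m-p\le-\epsilon$ has probability at most $e^{-2m\epsilon^2}$.*

*Proof.* Let $\varphi(\lambda)=\log(1-p+pe^\lambda)-\lambda p$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''=r(1-r)\le1/4$, where $r=pe^\lambda/(1-p+pe^\lambda)$. Hence $\mathrm E\,e^{\lambda(X-mp)}=e^{m\varphi(\lambda)}\le e^{m\lambda^2/8}$. Apply Markov's inequality with $\lambda=\pm4\epsilon$. □

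**Definition 1.** *The observations are **$\epsilon$-accurate** if $|\widehat{\mathcal P}(x)-\mathcal P(x)|\le\epsilon$ for all $x$.*

The two functions agree outside $[a,b]$, so this is the uniform accuracy used by Morishita et al. (2020).

**Definition 2.** *For $s\ge0$, **plan $s$** bids $x_s=\max\{s,t\}$ with probability $s/x_s$, and $0$ otherwise. Its true and empirical winning rates are*
$$F(s)=\frac{s}{x_s}\,\mathcal P(x_s),\qquad \widehat F(s)=\frac{s}{x_s}\,\widehat{\mathcal P}(x_s).$$

The index $s$ is the mean bid. Both $x_s$ and $s/x_s=\min\{1,s/t\}$ are nondecreasing in $s$, so $F$ and $\widehat F$ are nondecreasing. The function $F$ is nonrandom and rises continuously from $F(0)=0$ to $F(\max\{b,t\})=1$.

**Lemma 1.** *If $F(s)<W$, then $\widehat F(s)<\gamma$. If $F(s)>W$, then $\widehat F(s)\ge\gamma$.*

*Proof.* The function $\widehat F$ is linear on $[0,t]$ and equals $\widehat{\mathcal P}$ on $[t,\infty)$. It therefore first reaches $\gamma$ at $S=At$ if $Z\le t$, and at $S=Z$ if $Z>t$. In both cases LTB follows plan $S$, so $W=F(S)$. Now $F(s)<W$ forces $s<S$, and $F(s)>W$ forces $s>S$. □

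Both parts of the main result follow from this lemma.

**Theorem 2.** *If the observations are $\epsilon$-accurate, then $|W-\gamma|\le\epsilon$.*

*Proof.* Suppose $W\ne\gamma$, and take any value $F(s)$ strictly between them. By Lemma 1, $\gamma$ lies between $F(s)$ and $\widehat F(s)$. Hence
$$|F(s)-\gamma|\le|F(s)-\widehat F(s)|\le|\mathcal P(x_s)-\widehat{\mathcal P}(x_s)|\le\epsilon .$$
Let $F(s)$ tend to $W$. □

**Theorem 3.** *For every $\epsilon>0$,*
$$\Pr(|W-\gamma|>\epsilon)\le2e^{-2m\epsilon^2}.$$
*In particular, $W-\gamma$ tends to $0$ in probability at a rate exponential in $m$.*

*Proof.* The event $W>\gamma+\epsilon$ is empty unless $\gamma+\epsilon<1$. In that case fix a nonrandom $s$ with $F(s)=\gamma+\epsilon$. By Lemma 1 and $s/x_s\le1$,
$$W>\gamma+\epsilon\ \Longrightarrow\ F(s)-\widehat F(s)>\epsilon\ \Longrightarrow\ \mathcal P(x_s)-\widehat{\mathcal P}(x_s)>\epsilon .$$
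Since $m\widehat{\mathcal P}(x_s)$ is binomial with parameters $m,\mathcal P(x_s)$, Theorem 1 bounds the probability by $e^{-2m\epsilon^2}$.

Likewise, the event $W<\gamma-\epsilon$ is empty unless $\gamma-\epsilon>0$. With $F(s)=\gamma-\epsilon$, it implies $\widehat{\mathcal P}(x_s)-\mathcal P(x_s)\ge\epsilon$, and the same bound applies. □

These theorems contain both assertions about (1), because for $0<\epsilon<\gamma/2$,
$$\frac{\gamma-\epsilon}{\gamma-2\epsilon}\,\gamma=\gamma+\frac{\gamma}{\gamma-2\epsilon}\,\epsilon>\gamma+\epsilon .$$
This completes the proof of the main result.

**Remark.** Our quotation of the result differs from the printed text in two details, both necessary.

- The condition $\epsilon<\gamma/2$ is implicit there. For other $\epsilon$, the right side of (1) is undefined or less than $\gamma/2$, whereas every $(\gamma/2)$-accurate sample has $W\ge\gamma/2$.
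- The proof of their Theorem 3 drops the factor $2$ of the DKW inequality that it invokes. To see that this is a misprint, take $\mathcal P$ uniform on $[0,1]$, $m=1$, $t=3/4$, $\gamma=1/2$ and $\epsilon=1/10$. Then $W=3/8$ or $W>3/4$, so (1) has probability $0$.

## Partially Observable Situation

Now the agent learns only whether it won. Theorem 1 is again the only concentration bound needed for the exploration phase. The printed algorithms and statements for this setting require some adjustments, which we identify below. In both algorithms, $t^*$ is the budget left after exploration divided by the number of impressions still required.

### Divide-Then-Bid

Divide-Then-Bid (DTB) uses the grid $y_k=a+k(b-a)/l$, $0\le k\le l$. Assume $lm<d\le n-lm$.

**Algorithm 2** Divide-Then-Bid$(f,t,n,m,l)$

1. For $k=1,\dots,l$, bid $y_k$ in $m$ auctions, and let $N_k$ be the number won.
2. Set $\widehat{\mathcal P}(x)=0$ for $x<y_1$. Otherwise set $\widehat{\mathcal P}(x)=N_k/m$, where $k$ is the largest index with $y_k\le x$.
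3. Set $\beta=(d-\sum_kN_k)/(n-lm)$ and $Z=\min\{z:\widehat{\mathcal P}(z)\ge\beta\}$.
4. If $Z>t^*$, bid $Z$ from then on. Otherwise bid $t^*$ with probability $A=\beta/\max\{\beta,\widehat{\mathcal P}(t^*)\}$, and $0$ with the remaining probability.

Here $0<\beta\le1$, and $Z$ exists because $\widehat{\mathcal P}(b)=1$. We have shifted the original grid by $a$ so that it covers the support. We have also capped $A$ at $1$, since $\widehat{\mathcal P}$ need not be monotone. Let $W$ be the winning rate conditional on the exploration, and put $\omega_l=\max_k\big(\mathcal P(y_k)-\mathcal P(y_{k-1})\big)$.

**Theorem 4.** *If the observations of DTB are $\epsilon$-accurate, then $|W-\beta|\le\epsilon$. Moreover, for every $\epsilon>0$,*
$$\Pr(|W-\beta|>\epsilon+\omega_l)\le2l\,e^{-2m\epsilon^2}.$$

*Proof.* If $Z\le t^*$ and $\widehat{\mathcal P}(t^*)\ge\beta$, then $|W-\beta|=A\,|\mathcal P(t^*)-\widehat{\mathcal P}(t^*)|\le\epsilon$.

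Otherwise DTB always bids $x=\max\{t^*,Z\}$, so $W=\mathcal P(x)\ge\mathcal P(Z)\ge\beta-\epsilon$. Also, either $\widehat{\mathcal P}(x)<\beta$, or $x=Z$ and $\widehat{\mathcal P}(z)<\beta$ for all $z<x$. Accuracy and continuity give $\mathcal P(x)\le\beta+\epsilon$.

By Theorem 1, the errors at $y_1,\dots,y_l$ are all at most $\epsilon$, except with probability at most $2le^{-2m\epsilon^2}$. The error at $y_0$ is zero. The observations are then $(\epsilon+\omega_l)$-accurate, and the first assertion applies. □

Given a tolerance $\delta>0$, uniform continuity gives $\omega_l\le\delta/2$ for large $l$. Then $\Pr(|W-\beta|>\delta)\le2le^{-m\delta^2/2}$. This yields Theorems 6 and 7 of Morishita et al. (2020) for the algorithm above, with exponential decay in place of $O(1/m)$. As in their proof, $l$ depends on the tolerance.

### Binary-Search-Then-Bid

Binary-Search-Then-Bid (BSTB) is a form of noisy binary search; see Karp and Kleinberg (2007) for the problem with a fixed target. We use the usual union bound over rounds, together with a bound on how far the target moves. Fix $c\in[1/2,1)$ and allow splitting ratios $\alpha\in[1-c,c]$.

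**Algorithm 3** Binary-Search-Then-Bid$(f,t,n,m,\epsilon,\alpha)$

1. Start with the interval $[a,b]$ and the price $z_1=t$.
2. In round $i$, bid $z_i$ in $m$ auctions. Let $\hat p_i$ be the share won, $g_i$ the remaining demand, and $\beta_i=g_i/(n-im)$.
3. If $|\hat p_i-\beta_i|\le\epsilon$, end the search with $I=i$. Bid $B=\max\{t^*,z_I\}$ until demand or supply runs out.
4. Otherwise replace the lower endpoint by $z_i$ if $\hat p_i<\beta_i$, and the upper endpoint if not. Obtain $z_{i+1}$ by moving from $z_i$ a fraction $\alpha$ of the way across the new interval, and repeat from Step 2.

The original pseudocode moves the price once more after the last test. We follow the original analysis, which uses the last tested price $z_I$. Let $W$ be the expected share of the remaining auctions that BSTB wins, conditional on the search.

By continuity, $J=\{x\in[a,b]:|\mathcal P(x)-f|\le\epsilon/2\}$ is an interval of positive length $|J|$. Fix a positive integer $K$ with $\max\{b,t\}\,c^{K-1}<|J|$. For fixed $f$, this choice does not depend on $m$ or $n$.

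**Theorem 5.** *Let $0<\eta\le\epsilon/4$, and let $n$ be so large that $Km<fn$ and $Km/(n-Km)\le\epsilon/4$. With probability at least $1-2Ke^{-2m\eta^2}$, the search ends in a round $I\le K$, and*
$$|\mathcal P(z_I)-\beta_I|\le\epsilon+\eta,\qquad 0\le\beta_I-W\le\epsilon+\eta+\frac1{2\sqrt{n-Km}}.$$

*Proof.* Neither demand nor supply can run out within $K$ rounds. Apply Theorem 1 to each round, conditionally on the past. With the stated probability, every round $i\le K$ that is played has $|\hat p_i-\mathcal P(z_i)|\le\eta$. We work on this event. Also,
$$|\beta_i-f|=\frac{|fim-(d-g_i)|}{n-im}\le\frac{im}{n-im}\le\frac\epsilon4 .$$
Thus $\mathcal P(z_i)-f$ and $\hat p_i-\beta_i$ differ by at most $\epsilon/2$. If round $i$ does not end the search, they have the same sign and $z_i\notin J$, so the new interval still contains $J$. After $K$ such rounds its length would be at most $\max\{b,t\}c^{K-1}<|J|$, which is impossible. Hence $I\le K$, and the stopping test gives the first inequality.

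Condition on the search and put $N=n-Im$. Then $W=\mathrm E\min\{\beta_I,X/N\}$, where $X$ is binomial with parameters $N,\mathcal P(B)$. The remaining inequalities follow from $\mathcal P(B)\ge\mathcal P(z_I)\ge\beta_I-\epsilon-\eta$ and
$$\mathrm E|X/N-\mathcal P(B)|\le\sqrt{\mathrm{Var}(X/N)}\le\frac1{2\sqrt N}.\qquad\square$$

Theorem 5 is a counterpart of Theorems 8 and 9 of Morishita et al. (2020), and we do not claim their literal statements. Their Theorem 8 has tolerance $\epsilon$ and a probability bound that depends on the random search path. Ours has tolerance $\epsilon+\eta$ and a nonrandom bound. For any $\delta>0$, taking $\epsilon=\delta/2$, $\eta=\epsilon/4$ and $n$ large gives $|W-\beta_I|\le\delta$, except with probability exponentially small in $m$.

## Conclusion

Learn-Then-Bid selects the plan with the smallest mean bid whose empirical winning rate reaches the target. Its guarantee follows from this description, monotonicity, and two binomial tail bounds. The resulting estimate, $\Pr(|W-\gamma|>\epsilon)\le2e^{-2m\epsilon^2}$, contains the original one and requires no uniform convergence theorem.
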